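\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{On zero-determinant payoff control without knowledge of the game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A zero-determinant strategy lets one player of a repeated game fix a linear relation between long-run payoffs.
Known constructions, including the one by nearest-neighbor moves on a line, are tailored to the game.
Here we ask whether a single finite-state rule can enforce the relation in every undiscounted finite game in which a zero-determinant strategy can.
The player knows only her action set and a bound on the controlled quantity, and observes only values of that quantity.
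We first show that closing the line into a ring gives such a universal rule, and that rings are the only universal memory-one rules which observe just the realized value.
Thus both one-dimensional motion and linear response are forced.
Next, we prove that, if the action can change only along the edges of a connected undirected graph, the least number of states of a universal rule equals the length of a shortest closed walk through all vertices.
If the graph has at least three vertices and no Hamiltonian cycle, every memory-one rule which observes just the realized value misses the relation, in some game of the class, by at least $3-2\sqrt{2}$ times the bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A player who uses a zero-determinant (ZD) strategy imposes a linear relation on the long-run payoffs of a repeated game, whatever the other players do.
Press and Dyson found these strategies in the prisoner's dilemma \cite{PreDys2012}, where they include Tit-for-Tat, equalizers and extortioners.
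Their effect persists against opponents with arbitrary memory \cite{Aki2016}, and they have been extended to multi-player social dilemmas \cite{HWTN2014} and to arbitrary action spaces \cite{McAHau2016}.

For a given game, it is now well understood when the average of a quantity $B$ can be held at zero.
A ZD strategy controlling a nonzero $B$ exists exactly when one action always makes $B$ nonnegative and another always makes it nonpositive \cite{Ued2022b}.
The expected cumulative sum of $B$ then stays bounded \cite{Ued2026a}.
Dimou and McAvoy characterized the relations enforceable with arbitrary memory, and implemented them with two mixed actions \cite{DimMcA2025}.
Feedback strategies switching between two modes play a similar role for pure strategies in stochastic games with deterministic transitions \cite{Ued2026b}.

Our starting point is the one-dimensional implementation of Ueda \cite{Ued2023}.
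The actions are placed on a line, and the player steps to the right or to the left, according to the sign of the last value of $B$, with probability proportional to its size.
During play, this strategy needs nothing but that value.
Before play, however, the actions must be relabeled so that the two special actions are the ends of the line, and this requires knowledge of the game.
Ref.~\cite{Ued2023} closes by asking in which situations a one-dimensional implementation is necessary.

In this paper, we ask what happens when the player cannot relabel, because she does not know which actions are special.
We call a finite-state rule \emph{universal} if it controls $B$ in every undiscounted finite game with $|B|\leq 1$ which has two such actions.
A rule observes only values of $B$, and it is \emph{payoff-based} if it observes only the realized one.
For a player with $L$ actions, we obtain the following results.
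\begin{enumerate}[(i)]
\item Joining the ends of the line gives a universal memory-one rule.
Its worst-case expected cumulative error is $(L-1)/2$, and unlimited memory cannot improve this with the same observations (Theorem \ref{thm:ring}).
\item Every universal payoff-based memory-one rule is such a ring, possibly with unequal edge lengths.
Nearest-neighbor motion and linearity in $B$ are conclusions here, not assumptions.
We also classify the universal memory-one rules which see the values that the unplayed actions would have given (Theorem \ref{thm:rigidity}).
\item If the action must move along a connected undirected graph, the least number of states of a universal rule is the length of a shortest traveling salesman tour of the graph, with repeated vertices allowed (Theorem \ref{thm:tour}).
\item For payoff-based memory-one rules, the obstruction survives approximation.
On a non-Hamiltonian graph with $L\geq 3$, their worst-case long-run error is at least $3-2\sqrt{2}\approx 0.17$, independently of $L$ (Theorem \ref{thm:gap}).
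\end{enumerate}
Result (i) is a short extension of Ref.~\cite{Ued2023}.
Our main contribution is the converse results (ii)--(iv).

Section \ref{sec:preliminaries} fixes the model.
Section \ref{sec:ring} introduces ring rules, Section \ref{sec:rigidity} proves their necessity, and Section \ref{sec:graphs} treats graphs.
Section \ref{sec:discussion} compares the results with earlier work, and shows that payoff-based rules cannot cover all relations enforceable by mixed actions.
Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Repeated games}
We focus on one player, whose action set is $A=\{1,\dots,L\}$ with $L\geq 2$.
The other players are merged into one opponent with a finite action set $Y$.
In round $t\geq 1$, actions $x_t\in A$ and $y_t\in Y$ are chosen simultaneously.
The opponent may use any behavior strategy.
He observes all past actions, but not the internal state of the player.

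The controlled quantity is a function $B:A\times Y\to\mathbb{R}$, typically an affine combination of the payoffs.
We assume that a bound on $|B|$ is known, and choose units so that $|B|\leq 1$.
We write $B_t:=B(x_t,y_t)$.
A strategy \emph{controls} $B$ if
\begin{align}
 \lim_{T\to\infty}\frac{1}{T}\sum_{t=1}^T\mathbb{E}[B_t]&=0
 \label{eq:control}
\end{align}
against every strategy of the opponent.

\subsection{Zero-determinant strategies}
A memory-one strategy is given by the probabilities $P(x'|x,y)$ of playing $x'$ after the action pair $(x,y)$.
It is a \emph{ZD strategy} for $B\not\equiv 0$ if there are numbers $c_x$ with
\begin{align}
 \sum_{x'}c_{x'}P(x'|x,y)-c_x&=B(x,y)\quad(\forall x,\forall y).
 \label{eq:ZD}
\end{align}
Summing this identity over time gives Eq.~(\ref{eq:control}).

\begin{definition}
A function $B:A\times Y\to[-1,1]$ is \emph{admissible} if there are distinct $p,q\in A$ such that
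\begin{align}
 B(p,y)\geq 0\geq B(q,y)\quad(\forall y\in Y).
 \label{eq:admissible}
\end{align}
\end{definition}

\begin{proposition}[\cite{Ued2022b}]
\label{prop:existence}
A ZD strategy for a nonzero $B:A\times Y\to[-1,1]$ exists if and only if $B$ is admissible.
\end{proposition}

\begin{proposition}[\cite{Ued2023}]
\label{prop:line}
Let $B\not\equiv 0$ be admissible with $p=1$ and $q=L$.
After a round with action $x$ and value $b$, move to $x+1$ with probability $\max(b,0)$, move to $x-1$ with probability $\max(-b,0)$, and otherwise repeat $x$.
This is a ZD strategy for $B$.
\end{proposition}

\subsection{Rules for unknown games}
We identify an action $y$ of the opponent with its \emph{column} $\beta=B(\cdot,y)\in[-1,1]^A$.
For $p\neq q$, put
\begin{align}
 \mathcal{C}(p,q)&:=\left\{\beta\in[-1,1]^A:\beta(p)\geq 0\geq\beta(q)\right\}.
\end{align}
Every nonempty finite subset of $\mathcal{C}(p,q)$ is the set of columns of an admissible $B$.
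We write $u^q$ for the column which is $0$ at $q$ and $1$ elsewhere.
The columns $u^q$, $-u^p$ and $0$ all belong to $\mathcal{C}(p,q)$.

\begin{definition}
A \emph{rule} consists of a finite set $S$ of states, a map $\ell:S\to A$, an initial distribution on $S$, and a stochastic matrix $K_\beta$ on $S$ for each $\beta\in[-1,1]^A$.
In state $s$, the player plays $\ell(s)$.
If the column of that round is $\beta$, the next state is drawn from $K_\beta(s,\cdot)$.
The rule is
\begin{itemize}
\item \emph{payoff-based} if $K_\beta(s,\cdot)$ depends on $\beta$ only through the realized value $\beta(\ell(s))$;
\item \emph{memory-one} if $S=A$ and $\ell$ is the identity;
\item \emph{universal} if it controls every admissible $B$, for every finite $Y$.
\end{itemize}
\end{definition}

No continuity or monotonicity in $\beta$ is assumed, and universality is required only for the rule's own initial distribution.
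A rule does not see the names of the opponent's actions.
The \emph{mirror image} of a rule is obtained by replacing $K_\beta$ with $K_{-\beta}$.
Since $-B$ is admissible whenever $B$ is, the mirror image of a universal rule is universal.

\section{Realization of payoff control by ring rules}
\label{sec:ring}

\subsection{Main result}
\begin{definition}
Let $(v_i)_{i\in\mathbb{Z}/n\mathbb{Z}}$ be a cyclic sequence in which every action occurs, and let $w_i\geq 1$.
The associated \emph{ring rule} has states $i\in\mathbb{Z}/n\mathbb{Z}$, plays $v_i$ in state $i$, and has an arbitrary initial distribution.
After observing the value $b$, it moves
\begin{align}
 i\to i+1&\quad\text{with probability }\max(b,0)/w_i,\nonumber\\
 i\to i-1&\quad\text{with probability }\max(-b,0)/w_{i-1},
 \label{eq:ring}
\end{align}
and otherwise stays.
The \emph{standard ring} has $n=L$, all $w_i=1$, and the uniform initial distribution.
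\end{definition}

\begin{theorem}
\label{thm:ring}
\begin{enumerate}[(a)]
\item Every ring rule is universal.
\item For every admissible $B$, every opponent and every $T$, the standard ring satisfies $\left|\sum_{t=1}^T\mathbb{E}[B_t]\right|\leq (L-1)/2$.
\item Consider any strategy, with unlimited memory, which depends only on the player's past actions and the past values $B_t$.
There is an admissible $B$ for which $\sum_{t=1}^T\mathbb{E}[B_t]\geq (L-1)/2$ for all $T\geq L-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend $v_i$ and $w_i$ periodically to $i\in\mathbb{Z}$, and run Eq.~(\ref{eq:ring}) on $\mathbb{Z}$ from a state $i_1\in\{0,\dots,n-1\}$.
This does not change the law of the actions.
Choose numbers $c_i$ with $c_{i+1}-c_i=w_i$.
Given everything up to and including round $t$, the expectation of $c_{i_{t+1}}-c_{i_t}$ is $B_t$.
Hence
\begin{align}
 \sum_{t=1}^T\mathbb{E}[B_t]&=\mathbb{E}\left[c_{i_{T+1}}-c_{i_1}\right].
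 \label{eq:telescope}
\end{align}
Let $p,q$ satisfy Eq.~(\ref{eq:admissible}).
Let $i^-$ be the largest index $i\leq i_1$ with $v_i=p$, and let $i^+$ be the smallest index $i\geq i_1$ with $v_i=q$.
The walk cannot step down from $i^-$ or up from $i^+$, so $i^-\leq i_t\leq i^+$ for all $t$.
The absolute value of Eq.~(\ref{eq:telescope}) is therefore at most $w_0+\dots+w_{n-1}$, which proves (a).
For the standard ring, $i^+-i_1$ and $i_1-i^-$ are each uniform on $\{0,\dots,L-1\}$, which proves (b).

For (c), consider the $L$ games with the single column $u^q$, $q\in A$.
Until $q$ is first played, the strategy behaves in game $q$ as in a reference run in which every observed value is $1$.
Thus $\mathbb{E}[B_t]$ in game $q$ is at least the probability that the reference run avoids $q$ in rounds $1,\dots,t$.
At least $L-t$ actions are avoided in these rounds.
Summing over $q$ and over $t\leq L-1$ gives at least $L(L-1)/2$, so some $q$ contributes at least $(L-1)/2$.
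All later terms are nonnegative.
\end{proof}

On the forward arc from $p$ to $q$, which it never leaves once there, the standard ring is the strategy of Proposition \ref{prop:line}.
On the whole action set, it need not satisfy Eq.~(\ref{eq:ZD}).
For example, if $L=3$ and the rows of $B$ in ring order are $(1,1)$, $(-1,-1)$ and $(1,-1)$, that equation would require $c_2-c_1=c_3-c_2=c_1-c_3=1$.
The coefficients $c$ behave like an angle, and are single-valued only after the ring is unrolled.

\subsection{Two-player potential games}
In a symmetric two-player exact potential game, the payoff difference has the form $\phi(x)-\phi(y)$; see Ref.~\cite[Section 4]{Ued2023}.
If $W$ bounds its absolute value, then $B=(\phi(x)-\phi(y))/W$ is admissible, with $p$ a maximizer and $q$ a minimizer of $\phi$.
One standard ring, with the actions in any order, therefore equalizes the long-run payoffs in all these games at once.
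It needs neither $\phi$ nor the opponent's actions.
In the prisoner's dilemma, with the smallest possible $W$, its transitions are those of Tit-for-Tat.

\section{Necessity of one-dimensional transition probability}
\label{sec:rigidity}

\subsection{Actions played in a single state}
\label{subsec:lemmas}
We first prove two lemmas about an arbitrary universal rule, which need not be payoff-based or memory-one.
Every action $q$ is played in at least one state, since the rule controls the game with the single column $u^q$.
Let $Z$ be the set of actions played in exactly one state, and identify each $z\in Z$ with that state.
When the opponent sees such an action, he knows the state from which it was played.
In this subsection we assume $|Z|\geq 2$.

For distinct $p,q\in Z$, let $R(p,q)$ be the set of states which can be reached from $q$ with positive probability under a finite, possibly empty, sequence of columns in $\mathcal{C}(p,q)$.
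Let $H^+(s,q)$ be the mean hitting time of $q$ from $s$ under $K_{u^q}$, and let $H^-(s,p)$ be the mean hitting time of $p$ from $s$ under $K_{-u^p}$.
The hitting time of a state from itself is $0$.
For $z,z'\in Z$, put
\begin{align}
 d(z,z')&:=H^+(z,z').
\end{align}
Then $d(z,z')\geq 1$ if $z\neq z'$.
The lemmas will show that $d$ is the forward distance on a circle.

\begin{lemma}
\label{lem:potential}
Let $p,q\in Z$ be distinct.
\begin{enumerate}[(a)]
\item We have $p\in R(p,q)$, and $H^+(\cdot,q)$ and $H^-(\cdot,p)$ are finite on $R(p,q)$.
If $\beta\in\mathcal{C}(p,q)$ has no negative entry, then $\beta(\ell(s))=0$ for every $s\in R(p,q)$ which is recurrent under $K_\beta$.
\item If $z\in Z$ and $\beta$ is any column with $\beta(z)=0$, then $K_\beta(z,z)=1$.
\item Start the rule in $z\in Z\cap R(p,q)$, and apply columns $\beta_1,\dots,\beta_k\in\mathcal{C}(p,q)$.
If $s_{k+1}$ denotes the resulting state, then
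\begin{align}
 \mathbb{E}\left[\sum_{t=1}^kB_t+H^+(s_{k+1},q)\right]&=d(z,q).
 \label{eq:potential}
\end{align}
\item Every $z\in Z\cap R(p,q)$ satisfies $d(p,z)+d(z,q)=d(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R_0$ be the set of states reachable from the support of the initial distribution under columns in $\mathcal{C}(p,q)$.
Let $\beta\in\mathcal{C}(p,q)$ have no negative entry, or no positive entry.
Suppose that $s\in R_0$ is recurrent under $K_\beta$ and $\beta(\ell(s))\neq 0$.
The opponent can play a sequence leading to $s$ with positive probability, and then play $\beta$ forever.
The long-run average is then nonzero, contrary to universality.
So no such $s$ exists.

The set $R_0$ is finite, nonempty and closed under $K_{u^q}$, and we have just seen that its only possible recurrent state is $q$.
Hence $q\in R_0$, the state $q$ is absorbing under $K_{u^q}$, and it is reached from every state of $R_0$ in finite mean time.
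The same holds for $p$ under $K_{-u^p}$.
In particular, $p\in R(p,q)\subseteq R_0$, and (a) follows.

For the other parts, we derive one identity.
A \emph{plan} is a possibly adaptive way for the opponent to play for a bounded number of rounds, using finitely many columns in $\mathcal{C}(p,q)$.
Start the rule in $q$ and carry out a plan.
Let $G$ be the sum of the values obtained, and let $s$ be the resulting state.
We claim that
\begin{align}
 \mathbb{E}\left[G+H^+(s,q)\right]&=0.
 \label{eq:loop}
\end{align}
To see this, complete the plan by playing $u^q$ up to and including the first subsequent round in which the action is $q$.
This takes finite mean time, adds $\mathbb{E}[H^+(s,q)]$ to the expected sum, and leaves the rule in state $q$.
The opponent can bring the rule to $q$ in the same way at the start of the game, and then repeat the completed plan forever.
The repetitions are independent and identically distributed.
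By the renewal--reward theorem, the long-run average is the left side of Eq.~(\ref{eq:loop}) divided by the mean length of a repetition.
Universality gives the claim.

(b) Choose $z'\in Z\setminus\{z\}$.
Passing to the mirror image if necessary, we may assume $\beta(z')\geq 0$, so that $\beta\in\mathcal{C}(z',z)$.
Apply Eq.~(\ref{eq:loop}) for the pair $(z',z)$ to the plan consisting of one round with column $\beta$.
Then $G=0$, so $\mathbb{E}[H^+(s,z)]=0$, and $s=z$ almost surely.

(c) Choose a sequence of columns in $\mathcal{C}(p,q)$ which leads from $q$ to $z$ with probability $\pi>0$.
The first plan is this sequence followed by the zero column.
The second plan is the same, except that it continues with $\beta_1,\dots,\beta_k$ if the action in the round of the added zero column is $z$.
This event has probability $\pi$, and by (b) the continuation starts in state $z$.
Subtracting the two instances of Eq.~(\ref{eq:loop}) and dividing by $\pi$ gives Eq.~(\ref{eq:potential}).

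(d) Take all $\beta_t=-u^p$ in Eq.~(\ref{eq:potential}), and let $k\to\infty$.
The rule is absorbed in $p$ in finite mean time, so
\begin{align}
 -H^-(z,p)+d(p,q)&=d(z,q).
 \label{eq:back}
\end{align}
The case $z=q$ gives $H^-(q,p)=d(p,q)$.
This holds for every pair of distinct elements of $Z$, and trivially for equal ones.
Substituting $H^-(z,p)=d(p,z)$ in Eq.~(\ref{eq:back}) proves (d).
\end{proof}

Let $\gamma$ be the column which is $0$ on $Z$ and $1$ outside $Z$.
For $p\in Z$, let $\gamma^p$ be obtained from $\gamma$ by changing the entry at $p$ to $1$.
These two columns belong to $\mathcal{C}(p,q)$ for \emph{every} $q\in Z\setminus\{p\}$, so the response to them must be correct for all these $q$ at once.

\begin{lemma}
\label{lem:cycle}
There is a permutation $\sigma$ of $Z$, consisting of a single cycle, with the following properties for each $p\in Z$.
\begin{enumerate}[(a)]
\item $d(p,q)=d(p,\sigma(p))+d(\sigma(p),q)$ for all $q\in Z\setminus\{p\}$.
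\item Start the rule in $p$, apply $\gamma^p$ once, and then apply $\gamma$ forever.
The rule is almost surely absorbed in $p$ or in $\sigma(p)$, and the latter has positive probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The process in (b) stays in $R(p,q)$ for every $q\in Z\setminus\{p\}$.
By Lemma \ref{lem:potential}(a) and (b), it is almost surely absorbed in a state of $Z$.
If this state were almost surely $p$, Eq.~(\ref{eq:potential}) with $z=p$ would give $\mathbb{E}[\sum_{t\leq k}B_t]\to 0$ as $k\to\infty$.
This is impossible, since $B_1=1$ and all values are nonnegative.
So some $z\in Z\setminus\{p\}$ is reached with positive probability.
By Lemma \ref{lem:potential}(d), every such $z$ satisfies
\begin{align}
 d(p,q)&=d(p,z)+d(z,q)\quad(\forall q\in Z\setminus\{p\}).
\end{align}
If there were two such states $z\neq z'$, this would give both $d(p,z')>d(p,z)$ and $d(p,z)>d(p,z')$.
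Thus $z$ is unique, and we call it $\sigma(p)$.
Properties (a) and (b) follow.

Fix $q\in Z$.
By (a), $d(\sigma(p),q)<d(p,q)$ whenever $p\neq q$, so the iterates of $\sigma$ lead from every $p$ to $q$.
Since $q$ is arbitrary, $\sigma$ is a permutation with a single cycle.
\end{proof}

\subsection{Main result}
A \emph{circular arrangement} of $A$ places the actions on an oriented circle, with gaps of length at least $1$ between consecutive actions.
We write $[x,z]$ for the set of actions on the forward arc from $x$ to $z$, ends included, and $D(x,z)$ for the length of this arc, with $D(x,x)=0$.
Columns whose entries are all positive, or all negative, occur in no admissible game, so universality places no condition on them.

\begin{theorem}
\label{thm:rigidity}
\begin{enumerate}[(a)]
\item A payoff-based memory-one rule is universal if and only if it is a ring rule in which each action occurs once.
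\item A general memory-one rule is universal if and only if there is a circular arrangement such that the following holds for every $x\in A$ and every column $\beta$ whose entries are neither all positive nor all negative.
\begin{itemize}
\item If $\beta(x)=0$, then $K_\beta(x,x)=1$.
\item If $\beta(x)>0$, and $q$ is the first action after $x$ with $\beta(q)\leq 0$, then $K_\beta(x,\cdot)$ is supported on $[x,q]$ and $\sum_zK_\beta(x,z)D(x,z)=\beta(x)$.
\item If $\beta(x)<0$, and $p$ is the first action going backward from $x$ with $\beta(p)\geq 0$, then $K_\beta(x,\cdot)$ is supported on $[p,x]$ and $\sum_zK_\beta(x,z)D(z,x)=-\beta(x)$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
We start with necessity in (b).
Here $Z=A=S$.
Arrange the actions in the cyclic order $\sigma$ of Lemma \ref{lem:cycle}, with gap $d(x,\sigma(x))\geq 1$ after $x$.
Iterating Lemma \ref{lem:cycle}(a) gives $d=D$.
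If $z\notin[p,q]$, then $D(p,z)+D(z,q)$ exceeds $D(p,q)$ by the circumference.
Lemma \ref{lem:potential}(d) therefore gives
\begin{align}
 R(p,q)&\subseteq[p,q]\quad(p\neq q).
 \label{eq:arc}
\end{align}

The case $\beta(x)=0$ is Lemma \ref{lem:potential}(b).
If $\beta(x)>0$, then $\beta\in\mathcal{C}(x,q)$ and $x\in R(x,q)$, so the next state lies in $[x,q]$ by Eq.~(\ref{eq:arc}).
Eq.~(\ref{eq:potential}) with $k=1$ gives
\begin{align}
 \beta(x)&=\sum_zK_\beta(x,z)\left[D(x,q)-D(z,q)\right]=\sum_zK_\beta(x,z)D(x,z).
\end{align}
If $\beta(x)<0$, then $\beta\in\mathcal{C}(p,x)$ and $x\in R(p,x)$, so the next state lies in $[p,x]$.
Eq.~(\ref{eq:potential}) for the pair $(p,x)$ gives $\beta(x)+\sum_zK_\beta(x,z)D(z,x)=0$.

For sufficiency in (b), unroll the circle onto the real line.
Regard a move from $x$ to $z$ as a displacement $D(x,z)$ if $\beta(x)>0$, and as a displacement $-D(z,x)$ if $\beta(x)<0$.
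The conditional mean displacement in round $t$ is $B_t$.
Now let $p,q$ be the actions in Eq.~(\ref{eq:admissible}).
No forward move starts at or jumps over a copy of $q$, and no backward move starts at or jumps over a copy of $p$.
The position thus stays within one circumference of its initial value, and $\sum_{t\leq T}\mathbb{E}[B_t]$ is bounded.

In (a), sufficiency is Theorem \ref{thm:ring}.
For necessity, apply (b) to the column which equals $b$ at $x$ and $0$ elsewhere.
If $b>0$, the only possible move is to $\sigma(x)$, and its probability is $b/D(x,\sigma(x))$.
If $b<0$, the only possible move is to $\sigma^{-1}(x)$, and its probability is $-b/D(\sigma^{-1}(x),x)$.
If $b=0$, the rule stays.
These columns determine a payoff-based rule completely, and we have obtained Eq.~(\ref{eq:ring}).
\end{proof}

Part (a) identifies a situation of the kind sought in Ref.~\cite{Ued2023}.
A memory-one player who does not know the game, and sees only the realized value, must use nearest-neighbor moves with linear probabilities, even when every switch of action is allowed.

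\section{Number of states of universal rules on graphs}
\label{sec:graphs}

\subsection{Main result}
Let $\Gamma$ be a connected undirected graph with vertex set $A$.
A rule \emph{respects} $\Gamma$ if $K_\beta(s,s')>0$ implies that $\ell(s)$ and $\ell(s')$ are equal or adjacent.
For a known admissible game, this constraint costs no memory: the player can start on a path from $p$ to $q$ and use Proposition \ref{prop:line} on that path.

Let $h(\Gamma)$ be the least length of a closed walk which visits every vertex, also called a Hamiltonian walk \cite{GooHed1974}.
Walking around a spanning tree shows that $h(\Gamma)\leq 2L-2$.

\begin{theorem}
\label{thm:tour}
For every connected undirected graph $\Gamma$ on $A$, the least number of states of a universal rule respecting $\Gamma$ is $h(\Gamma)$.
The minimum is attained by a payoff-based rule.
\end{theorem}

\begin{proof}
A ring rule along a shortest closed walk through all vertices has $h(\Gamma)$ states and respects $\Gamma$.
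It is universal by Theorem \ref{thm:ring}.

Conversely, take any universal rule respecting $\Gamma$, and let $Z$ be as in Section \ref{subsec:lemmas}.
Every action outside $Z$ has at least two states.
If $|Z|\leq 2$, then $|S|\geq 2L-2\geq h(\Gamma)$.
We may therefore assume $|Z|\geq 3$.

For each $p\in Z$, Lemma \ref{lem:cycle}(b) provides a path of states from $p$ to $\sigma(p)$ whose first step has positive probability under $K_{\gamma^p}$ and whose other steps have positive probability under $K_\gamma$.
Choose a shortest such path.
Its interior states are distinct, and they lie outside $Z$ because the states of $Z$ are absorbing under $K_\gamma$.
From any interior state, $K_\gamma$ can lead to $\sigma(p)$, and by Lemma \ref{lem:cycle}(b) it cannot lead to any state of $Z\setminus\{p,\sigma(p)\}$.

Suppose that the paths chosen for $p\neq p'$ share an interior state.
Then $\sigma(p)\in\{p',\sigma(p')\}$ and $\sigma(p')\in\{p,\sigma(p)\}$.
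Since $\sigma$ is injective, $\sigma(p)=p'$ and $\sigma(p')=p$.
This is impossible in a single cycle of length at least $3$.
The paths therefore join into a simple cycle $C$ of states which contains $Z$.

Reading the actions along $C$, and deleting consecutive repetitions, gives a closed walk in $\Gamma$ of length at most $|C|$.
Let $k$ be the number of actions which it misses.
These actions are outside $Z$, so each has at least two states, none of them on $C$.
Hence $|S|\geq|C|+2k$.
Since $\Gamma$ is connected, the missing actions can be added to the walk one at a time, each by a detour of length $2$ from a vertex already visited.
Thus $h(\Gamma)\leq|C|+2k\leq|S|$.
\end{proof}

For $L\geq 3$, we have $h(\Gamma)=L$ exactly when $\Gamma$ has a Hamiltonian cycle.
Hence a universal memory-one rule respecting $\Gamma$ exists if and only if $\Gamma$ is Hamiltonian, and deciding this is NP-complete \cite{Kar1972}.
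On a tree, a closed walk through all vertices crosses each edge at least twice, so exactly $2L-2$ states are needed.
In particular, on the line of Ref.~\cite{Ued2023}, an optimal rule consists of two copies of the line glued at their ends.
Seeing the values of the unplayed actions never saves a state.

\subsection{Approximate control}
The preceding proofs use exact control.
For payoff-based memory-one rules, a different argument shows that even rough control requires a Hamiltonian cycle.

\begin{theorem}
\label{thm:gap}
Let $L\geq 3$, and let $\Gamma$ have no Hamiltonian cycle.
For every payoff-based memory-one rule respecting $\Gamma$, there are an admissible $B$, with at most two columns and values in $\{-1,0,1\}$, and a strategy of the opponent such that
\begin{align}
 \limsup_{T\to\infty}\left|\frac{1}{T}\sum_{t=1}^T\mathbb{E}[B_t]\right|&\geq 3-2\sqrt{2}.
 \label{eq:gap}
\end{align}
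\end{theorem}

\begin{proof}
Put $\varepsilon:=3-2\sqrt{2}$, so that $(1+\varepsilon)/(1-\varepsilon)=\sqrt{2}$.
Suppose that the left side of Eq.~(\ref{eq:gap}) is less than $\varepsilon$ for all such games and opponents.
Let $K^+$ and $K^-$ be the transition matrices for the realized values $1$ and $-1$, and let $H^+$ and $H^-$ be their mean hitting times.

For $p\neq q$, let $\beta^{\downarrow}$ equal $1$ at $p$ and $-1$ elsewhere, and let $\beta^{\uparrow}$ equal $-1$ at $q$ and $1$ elsewhere.
Both belong to $\mathcal{C}(p,q)$.
The \emph{alternating opponent} plays $\beta^{\downarrow}$ until he sees $p$, then $\beta^{\uparrow}$ until he sees $q$, and so on.

We first show that $K^+$ is irreducible.
The game with the single column $-u^p$ shows that $K^-$ reaches $p$ from the initial distribution with probability greater than $1-\varepsilon$.
If $K^+$ could not lead from $p$ to $q$, the alternating opponent would obtain the value $1$ forever once $p$ is reached.
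The average would then exceed $1-2\varepsilon>\varepsilon$, a contradiction.
The same argument for the mirror image shows that $K^-$ is irreducible.

Against the alternating opponent, the play now splits into independent cycles from $p$ to $q$ and back.
On average, a cycle contains $H^+(p,q)$ values $1$ and $H^-(q,p)$ values $-1$.
Against the constant column $\beta^{\downarrow}$, a cycle from $p$ to $p$ contains one value $1$ and on average $\sum_zK^+(p,z)H^-(z,p)$ values $-1$.
By the renewal--reward theorem,
\begin{align}
 H^+(p,q)<\sqrt{2}\,H^-(q,p),\qquad\sum_zK^+(p,z)H^-(z,p)<\sqrt{2}.
\end{align}
With $m(p,z):=K^+(p,z)H^+(p,z)$, we obtain
\begin{align}
 \sum_zm(p,z)&<2\quad(\forall p\in A).
 \label{eq:row}
\end{align}

Next, let $U$ be a nonempty proper subset of $A$.
Let $e(x)$ be the mean hitting time of $A\setminus U$ from $x$ under $K^+$, and let $p$ minimize $e$ on $U$.
Then
\begin{align}
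 e(p)&=1+\sum_{z\in U}K^+(p,z)e(z)\geq 1+e(p)\sum_{z\in U}K^+(p,z).
\end{align}
Since $H^+(p,z)\geq e(p)$ for $z\notin U$, it follows that
\begin{align}
 \sum_{z\notin U}m(p,z)&\geq 1\quad\text{for some }p\in U.
 \label{eq:cut}
\end{align}

Taking $U=A\setminus\{q\}$, we find for each $q$ an action $p\neq q$ with $m(p,q)\geq 1$.
By Eq.~(\ref{eq:row}), no $p$ serves two different $q$.
There is therefore a permutation $\tau$ of $A$ with $m(p,\tau(p))\geq 1$ for all $p$.
If a cycle of $\tau$ were a proper subset $U$ of $A$, the action $p$ in Eq.~(\ref{eq:cut}) would have $\sum_zm(p,z)\geq 2$.
Thus $\tau$ is a single cycle.
Since $K^+(p,\tau(p))>0$ for all $p$, it is a Hamiltonian cycle of $\Gamma$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The closest earlier work is Ref.~\cite{Ued2023}, from which we take the local moves (\ref{eq:ring}) and the use of position as the coefficient $c$.
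The telescoping identity (\ref{eq:telescope}) is the usual one for ZD strategies \cite{Aki2016,Ued2026a}.
The two-point strategies of Refs.~\cite{McAHau2016,DimMcA2025} and the feedback strategies of Ref.~\cite{Ued2026b} are built from two actions or modes chosen for the given game.
The last two papers use the word ``universal'' for a class which contains a suitable strategy for each enforceable relation, whereas we require one rule for all admissible games.
The learning algorithm of Ref.~\cite{McAet2025} likewise produces a strategy for the game on which it is run.
To our knowledge, the converse problems solved here have not been considered before.

Several ideas have precedents in other fields.
Cycling through actions after bad outcomes is classical for learning automata \cite{Tse1973}, and regulation with an unknown control direction goes back to Nussbaum \cite{Nus1983}.
The phenomenon that good performance in all environments forces a linear response is known for imitation \cite{Sch1998} and for reinforcement learning \cite{BMS2004}.
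Hamiltonian cycles are also known to minimize certain averages of hitting times \cite{LitEjo2009,BorMic2016}, which is related in spirit to the last part of the proof of Theorem \ref{thm:gap}.

In a known game, mixed actions can control quantities which are not admissible \cite{DimMcA2025}.
One may ask whether a payoff-based rule can cover all of these as well.
For $0<\theta\leq 1/2$, let $Y=\{+,-\}$ and
\begin{align}
 B^\theta(1,\pm)=\pm 1,\qquad B^\theta(x,\pm)=\mp\frac{\theta}{1-\theta}\quad(x\neq 1).
\end{align}
A player who knows $\theta$ controls $B^\theta$ by choosing action $1$ with probability $\theta$, independently in each round.

\begin{theorem}
\label{thm:mixed}
A payoff-based rule with $n$ states controls $B^\theta$ for at most $n$ values of $\theta$.
\end{theorem}

\begin{proof}
Let $Q$ be the $n\times n$ matrix whose row $s$ is the transition probability after the value $1$ if $\ell(s)=1$, and is zero otherwise.
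It does not depend on $\theta$.
Suppose that the rule controls $B^\theta$.
Let the row vector $\mu_t$ be the conditional distribution of the state in round $t$, given all earlier actions.
The conditional probability of action $1$ is $\theta_t:=\mu_tQ\bm{1}$, where $\bm{1}$ is the vector of ones.

Let the opponent choose the sign of $\theta_t-\theta$ with probability $3/4$ and the other sign with probability $1/4$, counting zero as positive.
Then $\mathbb{E}[B_t]=\mathbb{E}|\theta_t-\theta|/(2-2\theta)$, so the time average of $\mathbb{E}|\theta_t-\theta|$ tends to zero.

Put $g_k(\mu):=\mu Q^{k+1}\bm{1}-\theta\mu Q^k\bm{1}$ for $k\geq 0$.
Given the history before round $t$, the next $k$ action pairs all equal $(1,+)$ with probability at least $4^{-k}\mu_tQ^k\bm{1}$.
On this event, $\theta_{t+k}-\theta=g_k(\mu_t)/(\mu_tQ^k\bm{1})$.
If $\mu_tQ^k\bm{1}=0$, then $g_k(\mu_t)=0$.
Consequently,
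\begin{align}
 \mathbb{E}|\theta_{t+k}-\theta|&\geq 4^{-k}\,\mathbb{E}|g_k(\mu_t)|.
\end{align}
The continuous function $\sum_{k=0}^{n-1}|g_k|$ therefore has infimum zero on the probability simplex, and it vanishes at some $\mu$.
For this $\mu$, we have $\mu Q^k\bm{1}=\theta^k$ for $0\leq k\leq n$.
By the Cayley--Hamilton theorem, $\theta$ is a root of the characteristic polynomial of $Q$.
\end{proof}

Thus one payoff-based rule with $L$ states covers the whole class of Proposition \ref{prop:existence}, while no payoff-based rule with finitely many states covers all quantities controllable by mixed actions.

\section{Concluding remarks}
\label{sec:conclusion}
We have shown that, in undiscounted finite games with a known bound on $B$, the control achieved by ZD strategies requires no further knowledge of the game.
Among payoff-based memory-one rules, exactly the rings achieve it.
When actions move on a connected undirected graph, the number of states needed is the length of a shortest closed walk through all actions.

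Two problems remain open.
The first concerns directed graphs, in which some changes of action cannot be reversed in one round.
Both halves of the proof of Theorem \ref{thm:tour} use the reversibility of edges, and we have not determined the least number of states in that case.

The second concerns approximate control.
We do not know whether the constant $3-2\sqrt{2}$ is the best possible.
Moreover, Theorem \ref{thm:gap} covers only payoff-based memory-one rules, and we have not determined how many states are needed in general when a small long-run error is allowed.

\begin{thebibliography}{99}

\bibitem{PreDys2012}
W.~H. Press, F.~J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA 109 (2012) 10409--10413.

\bibitem{Aki2016}
E. Akin, The iterated Prisoner's Dilemma: good strategies and their dynamics, in: Ergodic Theory, Advances in Dynamical Systems, De Gruyter, 2016, pp. 77--107.

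\bibitem{HWTN2014}
C. Hilbe, B. Wu, A. Traulsen, M.~A. Nowak, Cooperation and control in multiplayer social dilemmas, Proc. Natl. Acad. Sci. USA 111 (2014) 16425--16430.

\bibitem{McAHau2016}
A. McAvoy, C. Hauert, Autocratic strategies for iterated games with arbitrary action spaces, Proc. Natl. Acad. Sci. USA 113 (2016) 3573--3578.

\bibitem{Ued2022b}
M. Ueda, Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games, J. Phys. Soc. Jpn. 91 (2022) 084801.

\bibitem{Ued2026a}
M. Ueda, Performance of zero-determinant strategies in repeated games without discounting, arXiv:2610.02645.

\bibitem{DimMcA2025}
N. Dimou, A. McAvoy, Expectation-enforcing strategies for repeated games, arXiv:2511.19828.

\bibitem{Ued2026b}
M. Ueda, Feedback autocratic strategies in stochastic games, arXiv:2610.36683.

\bibitem{Ued2023}
M. Ueda, On the implementation of zero-determinant strategies in repeated games, arXiv:2306.05597.

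\bibitem{GooHed1974}
S.~E. Goodman, S.~T. Hedetniemi, On Hamiltonian walks in graphs, SIAM J. Comput. 3 (1974) 214--221.

\bibitem{Kar1972}
R.~M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85--103.

\bibitem{McAet2025}
A. McAvoy, U. Madhushani Sehwag, C. Hilbe, K. Chatterjee, W. Barfuss, Q. Su, N.~E. Leonard, J.~B. Plotkin, Unilateral incentive alignment in two-agent stochastic games, Proc. Natl. Acad. Sci. USA 122 (2025) e2319927121.

\bibitem{Tse1973}
M.~L. Tsetlin, Automaton Theory and Modeling of Biological Systems, Academic Press, 1973.

\bibitem{Nus1983}
R.~D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, Systems Control Lett. 3 (1983) 243--246.

\bibitem{Sch1998}
K.~H. Schlag, Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits, J. Econ. Theory 78 (1998) 130--156.

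\bibitem{BMS2004}
T. B\"orgers, A.~J. Morales, R. Sarin, Expedient and monotone learning rules, Econometrica 72 (2004) 383--405.

\bibitem{LitEjo2009}
N. Litvak, V. Ejov, Markov chains and optimality of the Hamiltonian cycle, Math. Oper. Res. 34 (2009) 71--82.

\bibitem{BorMic2016}
V. Borkar, L. Miclo, On the fastest finite Markov processes, arXiv:1608.07958.

\end{thebibliography}

\end{document}
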